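\documentclass{amsart}
\usepackage{amsmath,amsfonts,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Uset}{\mathsf{U}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\re}{Re}

\title[A short proof of the stability dichotomy]{A short proof of the stability dichotomy for finite sets of $2\times 2$ complex matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A theorem of I.\,D. Morris states that a finite set of $2\times 2$ complex matrices with joint spectral radius one either has bounded products or admits a linearly growing trajectory, and decides between these alternatives by an algebraic criterion. We give a short, self-contained proof of the whole theorem. In the main case the matrices share an eigenvector, and two of them, $A$ and $B$, have determinants of modulus one and do not commute. We treat this case by a single explicit rule for switching between $AB$ and $BA$, which sends a unit vector to infinity with asymptotic speed at least $\frac18\|AB-BA\|$.
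\end{abstract}
\maketitle

\section{Introduction}

A finite set $\A=\{A_1,\ldots,A_N\}$ of $d\times d$ complex matrices determines a \emph{discrete-time linear switching system}. Its \emph{trajectories} are the sequences $A_{\sigma(n)}\cdots A_{\sigma(1)}v$, where $v\in\C^d$ and the \emph{switching law} $\sigma\colon\N\to\{1,\ldots,N\}$ is arbitrary. We write $\|\cdot\|$ for the Euclidean norm and for the associated operator norm. The largest exponential growth rate of the system is the \emph{joint spectral radius}
\[\varrho(\A):=\lim_{n\to\infty}\max_{1\leq i_1,\ldots,i_n\leq N}\|A_{i_n}\cdots A_{i_1}\|^{\frac1n},\]
for which we refer to \cite{Ju09}. Call $\A$ \emph{product bounded} if the finite products of its elements form a bounded set. This property holds when $\varrho(\A)<1$ and fails when $\varrho(\A)>1$. When $\varrho(\A)=1$ both outcomes occur, and the system is called \emph{marginally stable} or \emph{marginally unstable} accordingly.

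From dimension three onwards, the products of a marginally unstable system can grow like a fractional power of their length, or in a much less regular way \cite{Mo21,PrJu15,VaMo22}. Morris showed that in dimension two the growth is always linear, and determined exactly when it occurs. The aim of this note is to give a simpler proof of his result. In its statement the empty set counts as simultaneously diagonalisable.

\begin{theorem}[{Morris \cite[Theorem 1]{Mo23}}]\label{th:main}
Suppose that $\A=\{A_1,\ldots,A_N\}$ consists of $2\times2$ complex matrices and has $\varrho(\A)=1$. Put $\Uset:=\{A_j\colon|\det A_j|=1\}$.
\begin{enumerate}[(i)]
\item
If $\A$ has no common eigenvector, or if $\Uset$ is simultaneously diagonalisable, then $\A$ is product bounded.
\item
If $\A$ has a common eigenvector and $\Uset$ is not simultaneously diagonalisable, then some switching law $\hat\sigma$ and unit vector $v\in\C^2$ satisfy
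\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\frac1n\|A_{\hat\sigma(n)}\cdots A_{\hat\sigma(1)}v\|>0.
\end{equation}
One can arrange that $\hat\sigma$ takes at most two values, and that the matrices which it selects belong to $\Uset$ and are not simultaneously diagonalisable. In addition, for every switching law $\sigma$ and every $n\geq1$,
\begin{equation}\label{eq:upper}
\|A_{\sigma(n)}\cdots A_{\sigma(1)}\|\leq1+n\max_j\|A_j\|.
\end{equation}
\end{enumerate}
\end{theorem}

The proof also estimates the speed of escape, which is not done in \cite{Mo23}. In case (ii), if $A,B\in\Uset$ do not commute, then the limit inferior in \eqref{eq:liminf} can be made at least $\frac18\|AB-BA\|$.

We keep the division into three cases used in \cite{Mo23}, but use a different argument in each. The first case, where there is no common eigenvector, is classical \cite{Ba88,El95,Ju09}, and we recall a standard proof. The second is the bounded triangular case, which goes back in part to Guglielmi and Zennaro \cite[\S5]{GuZe01}. In \cite{Mo23} it is handled by a method of Varney (see also \cite{MoVa23}, which deals with real matrices): one compares with non-negative matrices and rearranges a product of maximal norm. We use a telescoping sum instead.

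The third case is the heart of the theorem. It concerns two non-commuting upper-triangular matrices $A,B$ whose eigenvalues lie on the unit circle. Morris separates three possibilities, according to whether both, neither or just one of the two eigenvalue ratios is a root of unity. For the first he exhibits a product which is a Jordan block, for the second he builds a trajectory inductively using Kronecker's theorem, and he reduces the third to the second. Our observation is that $AB$ and $BA$ have \emph{the same diagonal}. When we switch between these two products, each choice therefore changes one sign in the sum which gives the upper-right entry, and has no effect on the other terms. The signs can be chosen independently, and linear growth comes down to the inequality $|\cos t|\geq\cos^2t$. No normal form, density theorem or inductive construction is needed.

There is a related result in geometry. Such matrices $A,B$ act on the affine line $\C$ by Euclidean isometries. Breuillard and Fujiwara \cite[Proposition 1.10]{BrFu21} showed that, for a finite set of isometries of a finite-dimensional Euclidean space without a common fixed point, the maximal displacement of a point under products of length $n$ grows linearly in $n$. That statement allows a different product for each length, whereas \eqref{eq:liminf} concerns one trajectory, and we make no use of it.

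\section{Proof of Theorem \ref{th:main}}

\subsection{Three special cases}
We prove one proposition for each of the cases just described, and combine them in the next subsection. All of our estimates for triangular matrices start from the following familiar formula, in which $e_2:=(0,1)^{\top}$ and empty products equal $1$.

\begin{lemma}\label{le:corner}
For $k=1,\ldots,n$ let
\[T_k=\begin{pmatrix}a_k&b_k\\0&c_k\end{pmatrix},\qquad|a_k|\leq1,\quad|c_k|\leq1.\]
Then the upper-right entry of $T_n\cdots T_1$ is
\begin{equation}\label{eq:corner}
x_n=\sum_{k=1}^na_n\cdots a_{k+1}\,b_k\,c_{k-1}\cdots c_1,
\end{equation}
and $|x_n|\leq\|T_n\cdots T_1e_2\|\leq\|T_n\cdots T_1\|\leq1+|x_n|$.
\end{lemma}

\begin{proof}
Matrix multiplication gives $x_n=a_nx_{n-1}+b_nc_{n-1}\cdots c_1$ with $x_0=0$, and \eqref{eq:corner} follows. For the inequalities, note that $x_n$ is the first co-ordinate of $T_n\cdots T_1e_2$ and that the diagonal part of $T_n\cdots T_1$ has norm at most $1$.
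\end{proof}

Neither the first proposition nor its proof is new: see Elsner \cite{El95} and Jungers \cite[Theorem 2.1]{Ju09}. The longer argument in \cite{Mo23} supplies an explicit bound, which Theorem \ref{th:main} does not require.

\begin{proposition}\label{pr:irr}
A finite set $\A$ of $2\times2$ complex matrices with $\varrho(\A)=1$ and with no common eigenvector is product bounded.
\end{proposition}

\begin{proof}
Let $V$ be the set of $v\in\C^2$ for which $\sup_P\|Pv\|<\infty$, where $P$ runs over all products of elements of $\A$. This is an $\A$-invariant subspace, so it is $\C^2$ or $\{0\}$. If $V=\C^2$ then both columns of $P$ are bounded independently of $P$, as required.

If $V=\{0\}$ then the open sets $\{v\colon\|Pv\|>2\|v\|\}$ cover the unit sphere. Take a finite subcover, and let $L$ be the greatest length of the products involved. The norm of any nonzero vector can then be doubled by a product of length between $1$ and $L$. Doing this $k$ times yields a product of some length $n\in[k,kL]$ whose norm is at least $2^k\geq2^{n/L}$. Letting $k\to\infty$ gives $\varrho(\A)\geq2^{1/L}>1$, a contradiction.
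\end{proof}

The second proposition corresponds to \cite[Proposition 2.3]{Mo23}. The idea of the proof is that each off-diagonal entry is paid for by a contraction on the diagonal.

\begin{proposition}\label{pr:bdd}
Let $\A$ be a finite set of upper-triangular $2\times2$ complex matrices whose diagonal entries have modulus at most $1$. If every $A\in\A$ with $|\det A|=1$ is diagonal, then $\A$ is product bounded.
\end{proposition}

\begin{proof}
There is a constant $K\geq0$ such that
\[|b|\leq K\bigl((1-|a|)+(1-|c|)\bigr)\qquad\text{for all }\begin{pmatrix}a&b\\0&c\end{pmatrix}\in\A.\]
Indeed $\A$ is finite, and the bracket is positive unless $|a|=|c|=1$, in which case $b=0$. For any $T_1,\ldots,T_n\in\A$ we insert this bound into \eqref{eq:corner} and discard factors of modulus at most $1$. The resulting sums telescope:
\begin{align*}
|x_n|&\leq K\sum_{k=1}^n|a_n\cdots a_{k+1}|(1-|a_k|)+K\sum_{k=1}^n(1-|c_k|)|c_{k-1}\cdots c_1|\\
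&=K(1-|a_n\cdots a_1|)+K(1-|c_n\cdots c_1|)\leq2K.
\end{align*}
Hence $\|T_n\cdots T_1\|\leq1+2K$ by Lemma \ref{le:corner}.
\end{proof}

The third proposition replaces \cite[Proposition 2.4]{Mo23} and contains the main simplification.

\begin{proposition}\label{pr:tr}
Let $A,B$ be upper-triangular $2\times2$ complex matrices whose diagonal entries have modulus $1$, and suppose that $AB\neq BA$. Then there is a sequence $(T_n)_{n\geq1}$ in $\{A,B\}$, taking both values, such that
\[\liminf_{n\to\infty}\frac1n\|T_n\cdots T_1e_2\|\geq\frac18\|AB-BA\|.\]
\end{proposition}

\begin{proof}
The products $AB$ and $BA$ differ only in their upper-right entries, say $p$ and $q$. With $\delta:=(p-q)/2\neq0$ and $\mu:=(p+q)/(p-q)$ we have
\[AB=\begin{pmatrix}\alpha&\delta(\mu+1)\\0&\alpha e^{i\theta}\end{pmatrix},\qquad BA=\begin{pmatrix}\alpha&\delta(\mu-1)\\0&\alpha e^{i\theta}\end{pmatrix},\]
where $|\alpha|=1$ and $\theta$ is real. Note that $\|AB-BA\|=2|\delta|$. Exchanging $A$ and $B$ reverses the sign of $\mu$, so we may assume that $\re\mu\geq0$. For $k\geq0$ define
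\[(T_{2k+2},T_{2k+1}):=\begin{cases}(A,B)&\text{if }\cos k\theta\geq0,\\(B,A)&\text{if }\cos k\theta<0,\end{cases}\]
and put $\varepsilon_k:=1$ in the first case and $\varepsilon_k:=-1$ in the second. Thus
\begin{equation}\label{eq:cos}
\varepsilon_k\cos k\theta=|\cos k\theta|\geq\cos^2k\theta=\tfrac12+\tfrac12\cos2k\theta.
\end{equation}

Let $x_n$ be the upper-right entry of $T_n\cdots T_1$. Formula \eqref{eq:corner}, applied to the $m$ matrices $T_{2k+2}T_{2k+1}$ with $0\leq k<m$, reads
\[x_{2m}=\alpha^{m-1}\delta\sum_{k=0}^{m-1}(\mu+\varepsilon_k)e^{ik\theta}.\]
The modulus of the sum is at least its real part, so by \eqref{eq:cos}
\[\frac{|x_{2m}|}{|\delta|\,m}\geq\frac12+\frac12\re\left(\frac1m\sum_{k=0}^{m-1}e^{2ik\theta}\right)+\re\left(\mu\cdot\frac1m\sum_{k=0}^{m-1}e^{ik\theta}\right).\]
For $|z|=1$ the average $\frac1m\sum_{k=0}^{m-1}z^k$ equals $1$ if $z=1$, and otherwise equals $\frac{1-z^m}{m(1-z)}$, which tends to $0$. As $\re\mu\geq0$, the last two terms above have non-negative limits. Therefore $\liminf_{m\to\infty}|x_{2m}|/(2m)\geq|\delta|/4$.

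For odd times, the recurrence in the proof of Lemma \ref{le:corner} gives $|x_{2m+1}|\geq|x_{2m}|-\max\{\|A\|,\|B\|\}$. We conclude that
\[\liminf_{n\to\infty}\frac1n\|T_n\cdots T_1e_2\|\geq\liminf_{n\to\infty}\frac{|x_n|}{n}\geq\frac{|\delta|}{4}=\frac18\|AB-BA\|.\qedhere\]
\end{proof}

\subsection{Deduction of Theorem \ref{th:main}}
By Proposition \ref{pr:irr} we may assume that $\A$ has a common eigenvector $u$. In any basis beginning with $u$, every $A_j$ is upper triangular. Its diagonal entries $\lambda$ are eigenvalues, so $|\lambda|\leq\|A_j^n\|^{1/n}$ for all $n$, and hence $|\lambda|\leq\varrho(\A)=1$. For $A_j\in\Uset$ both diagonal entries must then have modulus exactly $1$.

Suppose first that $\Uset$ has a basis of common eigenvectors. Some member $w$ of that basis is not proportional to $u$. In the basis $(u,w)$ the elements of $\A$ are upper triangular and those of $\Uset$ are diagonal, so Proposition \ref{pr:bdd} applies. Product boundedness does not depend on the basis, and (i) is proved.

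Suppose now that $\Uset$ is not simultaneously diagonalisable. Make $\A$ upper triangular by a unitary change of basis, which preserves all norms. For a product of $n$ elements of $\A$, each of the $n$ terms in \eqref{eq:corner} has modulus at most $\max_j\|A_j\|$, so Lemma \ref{le:corner} gives \eqref{eq:upper}.

A commuting family of diagonalisable matrices is simultaneously diagonalisable. Hence $\Uset$ contains either a non-commuting pair or a non-diagonalisable matrix. For a non-commuting pair, Proposition \ref{pr:tr} gives \eqref{eq:liminf} with $v=e_2$ and with a switching law taking exactly two values. A non-diagonalisable $A\in\Uset$ has two equal diagonal entries $a$ and an upper-right entry $b\neq0$. Then $\|A^ne_2\|\geq|na^{n-1}b|=n|b|$ by Lemma \ref{le:corner}, which gives \eqref{eq:liminf} with a constant switching law. In both cases the selected matrices belong to $\Uset$ and are not simultaneously diagonalisable. This proves (ii).\qed

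\end{document}
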